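# The Low-Temperature Mechanics of Contrastive Learning: Isometric Ground States, Membrane Energies, and an All-or-Nothing Modality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the low-temperature limit of InfoNCE over all measurable encoders. Let the data have any smooth positive density on any closed Riemannian manifold, and let positive pairs differ by a short diffusion. Given enough embedding dimensions, rescaled minimizers converge along subsequences to **isometric immersions**. InfoNCE therefore recovers the Riemannian metric of the augmentations, with fixed or learned temperature. We also compute the Γ-limit of the loss in every embedding dimension. Up to the data dimension it is Dirichlet energy minus entropy. Above it, the limit is the energy of a membrane that resists only stretching, and all limiting marginals of minimizers are singular. For symmetric multimodal InfoNCE we prove that the modality gap is all or nothing. On sufficiently connected data, any encoders that do no worse than chance have limiting marginals that either coincide or have disjoint supports, paired at constant distance. With a few spare coordinates, every such configuration is asymptotically optimal. A gap is compatible with near-optimal loss exactly when the embedding dimension exceeds the data dimension.

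## 1 Introduction

InfoNCE (van den Oord et al., 2018) learns representations from pairs, such as two augmentations of an image or an image and its caption (Radford et al., 2021). It is usually said to align positive pairs while spreading embeddings uniformly (Wang and Isola, 2020). Trained models look different: embeddings fill a narrow part of the sphere, and modalities occupy separate regions (Liang et al., 2022). Cai et al. (2026) ask which population energies the loss induces, which equilibria those energies favor, and when matching pairs also matches marginals.

Existing answers concern restricted problems. Cai et al. take the low-temperature limit at a fixed encoder whose marginals have densities bounded below. They then optimize the densities with the alignment potential frozen. However, the encoder determines that potential, and optimal encoders change with the temperature. The identifiability theory of Zimmermann et al. (2021) treats true minimizers, but for data that the model can fit exactly.

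We optimize first and take the limit afterwards, assuming no regularity of the encoder and no exact fit. The answer depends on the data dimension $k$ and the dimension $n$ of the embedding sphere.

| | $n\le k$ | $n>k$ |
|---|---|---|
| Unimodal limit energy | Dirichlet energy minus entropy | penalizes stretching only |
| Limit marginal of minimizers | has a density | singular |
| Modality gap at near-optimal loss | impossible | possible, with disjoint supports |

**Contributions.** We prove:

1. convergence of InfoNCE minimizers to isometric immersions, with a stability bound and a sharp optimization tolerance (Theorem 3.1);
2. the Γ-limit of the unimodal loss for all $n$ and $k$ (Theorem 3.2);
3. a classification of limiting multimodal laws, complete up to $k+4$ spare coordinates (Theorems 4.1 and 4.2);
4. an inequality, valid for arbitrary data, showing that a gap costs one dimension, which gives the exact threshold for marginal matching (Theorem 4.3 and Corollary 4.4).

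## 2 Problem Setup

**Data, encoders, and induced laws.** A positive pair $(X,Y)$ has law $r$ and mutual information $I$, and $(X',Y')$ is an independent copy. Encoders $f,g$ are arbitrary measurable maps into the unit sphere $\mathcal Z=\mathbb S^n\subset\mathbb R^{n+1}$, $n\ge1$, with volume measure $\mu$. The *encoded law* is the law of $(f(X),g(Y))$. For a probability measure $q=\rho\mu$, put $H(q)=-\int\rho\log\rho\,d\mu$. If $q$ has no density, put $H(q)=-\infty$.

**InfoNCE objectives.** At temperature $\tau$, let
$$s(x,y)=\langle f(x),g(y)\rangle/\tau,\qquad a(x)=\log\mathbb E e^{s(x,Y')},\qquad b(y)=\log\mathbb E e^{s(X',y)}.$$
Up to a constant, the large-batch symmetric loss is
$$\mathcal J^{\rm Sym}_\tau(f,g)=\mathbb E\big[\tfrac12a(X)+\tfrac12b(Y)-s(X,Y)\big].$$
Constant encoders have loss $0$, which is chance level. For symmetric $r$, the unimodal loss is $\mathcal J_\tau(f)=\mathcal J^{\rm Sym}_\tau(f,f)$. With $\kappa_\tau(z,w)=e^{-|z-w|^2/2\tau}$, it equals
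$$\mathcal J_\tau(f)=\frac{\mathbb E|f(X)-f(Y)|^2}{2\tau}+\mathbb E_X\log\mathbb E_{Y'}\kappa_\tau(f(X),f(Y')).$$
The *excess* is the loss plus $I$. It is an average of KL divergences, hence nonnegative. The *suboptimality* is the loss minus its infimum.

**Assumption 2.1 (Diffusion pairs).** Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $k\ge1$ and with distance $d$. Let $m=p\,\mathrm{vol}$ be a probability measure with $p$ smooth and positive. Put $L=\frac1{2p}\operatorname{div}(p\nabla)$ and $P_t=e^{tL}$, and let $h_t$ be the kernel of $P_t$ with respect to $m$. The pair law is $r_t=h_t\,m\otimes m$, with mutual information $I_t$.

**Remark 2.2 (Scope).** The metric is the inverse covariance of the augmentation noise, which may be anisotropic and position dependent. Multiplying it by a constant rescales $t$, so results for $\tau=t$ cover every fixed ratio $\tau/t$. Invertible measurable recodings of the observations are absorbed by the encoders. By Lemma A.4, the unimodal results for $\tau=t$ also hold with a number of negatives polynomial in $1/t$.

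**Definition 2.3 (Γ-convergence).** Functionals $\mathcal G_\tau$ Γ-converge to $\mathcal G$ if $\liminf_{\tau\to0}\mathcal G_\tau(f_\tau)\ge\mathcal G(f)$ whenever $f_\tau\to f$ in $L^2(m)$, and every $f$ is the limit of a family with $\mathcal G_\tau(f_\tau)\to\mathcal G(f)$. If sequences of bounded energy are precompact, the limits of asymptotic minimizers are then exactly the minimizers of $\mathcal G$.

## 3 Unimodal InfoNCE: Isometry and Elasticity

Assumption 2.1 holds throughout this section. Proofs are in Appendix B.

### 3.1 Isometric Ground States

We minimize over encoders and over temperatures in a set $\mathcal T_t$. This set is a single point for a fixed temperature and $(0,\infty)$ for a learned one.

**Assumption 3.1 (Room for an isometry).** There is a smooth isometric embedding $F:M\to\mathbb R^{n+1}$ such that, for every small $t$, the set $F(M)$ lies on a sphere of radius $\sqrt{t/\tau}$ for some $\tau\in\mathcal T_t$.

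This holds for **every** $M$ if $n\ge k(3k+11)$ and each $\mathcal T_t$ contains some $\tau\le C_0t$. Indeed, Nash (1956) embeds $M$ smoothly and isometrically in an arbitrarily small cube of $\mathbb R^N$, where $N=k(3k+11)/2$. A small cube embeds isometrically in a flat torus on the sphere of radius $C_0^{-1/2}$ in $\mathbb R^{2N}$. In $\mathbb R^{2N+1}$, that sphere lies on spheres of every larger radius.

**Theorem 3.1 (Minimizers are isometries).** *Under Assumption 3.1 there is a constant $C$ such that the following holds for small $t$. Let $(f,\tau)$ have suboptimality $\varepsilon\le1$, and put $u=\sqrt{t/\tau}\,(f-\mathbb Ef)$. Then*
$$\mathbb E\,\big|\,|u(X)-u(Y)|^2-d(X,Y)^2\big|\le Ct\,(t+\sqrt\varepsilon).\tag{1}$$
*If $\varepsilon=O(t^2)$ along a sequence $t\to0$, then a subsequence of the maps $u$ converges in $L^2(m)$ to some $u_0\in H^2(M;\mathbb R^{n+1})$ with*
$$du_0^\top du_0=\mathrm{Id}\quad\text{almost everywhere.}$$
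*Conversely, the encoders obtained by translating and rescaling any $F$ as in Assumption 3.1 have suboptimality $O(t^2)$.*

Since $\mathbb E\,d(X,Y)^2\sim kt$, minimizers reproduce squared local distances with relative error $O(t)$. The recovered metric does not depend on $p$, so the encoder does not expand dense regions to make its marginal uniform.

**Remark (Sharpness).** Take $\tau=t$ and $n\ge k(3k+11)$. Then $F$ can have arbitrarily small diameter. A diagonal argument shows that any tolerance $\varepsilon_t$ with $\varepsilon_t/t^2\to\infty$ admits encoders converging to a constant.

**Remark (Spherical latents).** If $M=\mathbb S^n$ and $\tau=t$, every limit $f$ of minimizers is an orthogonal map, whatever the density $p$. The tensor $\langle\nabla^2f(\xi_1,\xi_2),df(\xi_3)\rangle$ is symmetric in its first two arguments and antisymmetric in its last two, so it vanishes. Together with $|f|=1$, this makes the coordinates of $f$ Laplace eigenfunctions with eigenvalue $n$. Hence $f$ is linear.

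### 3.2 The Limiting Energy in Every Dimension

**Theorem 3.2 (Γ-limit of InfoNCE).** *Let $\tau=t\to0$. The limits below are $+\infty$ outside $H^1(M;\mathcal Z)$, and in both cases sequences of bounded energy are precompact in $L^2(m)$.*

*(i) If $n\le k$, then $\mathcal J_\tau-\frac n2\log(2\pi\tau)$ Γ-converges to*
$$\mathcal F(f)=\frac12\int|df|^2\,dm-H(f_\#m),$$
*which has a finite minimum.*

*(ii) If $n>k$, then the excess $\mathcal J_\tau+I_\tau$ Γ-converges to*
$$\mathcal M(f)=\int\sum_{i=1}^k\phi(\sigma_i)\,dm,\qquad \phi(\sigma)=\begin{cases}\frac12(\sigma^2-1)-\log\sigma,&\sigma\ge1,\\0,&\sigma\le1,\end{cases}$$
*where $\sigma_1,\dots,\sigma_k$ are the singular values of $df$.*

**Corollary 3.3 (Loss of uniformity).** *If $n>k$, the optimal excess tends to $0$, and the limits of asymptotic minimizers are exactly the $1$-Lipschitz maps $M\to\mathcal Z$. Every limiting marginal is singular.*

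For diffeomorphisms with $n=k$, the integrand of $\mathcal F$ is $\frac12|df|^2-\log|\det df|+\log p$, a compressible neo-Hookean energy. With one more dimension, the encoder can wrinkle, and compression becomes free. Theorem 3.1 describes the finer scale $t^2$, at which wrinkles become costly.

> **Takeaway 1 (Unimodal geometry).** InfoNCE acts as an elastic energy whose rest lengths are set by the augmentations. The entropy of the marginal survives in the limit only when the sphere has no spare dimension.

## 4 Symmetric Multimodal InfoNCE: An All-or-Nothing Gap

Proofs for this section are in Appendix C.

### 4.1 Parallel Laws

**Definition 4.1 (Parallel law).** A law $\pi$ on $\mathcal Z\times\mathcal Z$ with marginals $q_1,q_2$ is *parallel at level $c$* if
$$\langle z,w\rangle=c\ \text{ on }\operatorname{supp}\pi,\qquad \langle z,w\rangle\le c\ \text{ on }\operatorname{supp}q_1\times\operatorname{supp}q_2.$$

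If $c=1$, pairs coincide and $q_1=q_2$. If $c<1$, the supports are disjoint and every pair realizes the distance between them. In that case $z-w$ is normal to each support wherever it is a smooth submanifold. Marginals that overlap but differ are excluded.

**Definition 4.2 (Conductance).** The conductance $\Phi\in[0,1]$ of $r$ is the largest constant such that all bounded measurable $a,b$ satisfy
$$\Phi\min_{c\in\mathbb R}\big(\mathbb E|a(X)-c|+\mathbb E|b(Y)-c|\big)\le\mathbb E|a(X)-b(Y)|.$$

**Theorem 4.1 (Limit laws are parallel).** *Let $r$ be any pair law with $\Phi>0$. Let $\tau\le1$ and $\mathsf H=1+\min\{I,(n+1)\log(5/\tau)\}$. If $\mathcal J_\tau^{\rm Sym}(f,g)\le0$, then some $c$ satisfies*
$$\mathbb E\big|\langle f(X),g(Y)\rangle-c\big|+\mathbb E\big(\langle f(X),g(Y')\rangle-c\big)_+\le\frac{13\,\tau\mathsf H}{\Phi}.$$
*Whenever the right side tends to $0$, every weak limit of encoded laws is parallel. Under Assumption 2.1 with $\tau=t$, the right side is $O(\sqrt\tau\log(1/\tau))$.*

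In particular, if the limiting marginals have positive density floors, as the marginals in Cai et al. (2026) do, then they are equal.

**Theorem 4.2 (Every parallel law occurs).** *Let Assumption 2.1 hold with $\tau=t$. Let $\pi$ be a parallel law whose marginals lie on a common great subsphere $\mathbb S^j$, where $1\le j\le n-k-4$. Then there are encoders whose excess tends to $0$ and whose encoded laws converge to $\pi$.*

### 4.2 The Dimension Cost of a Gap

**Theorem 4.3 (A gap costs one dimension).** *Fix $n$. For arbitrary pair laws and encoders indexed by $\tau\to0$, suppose the encoded laws converge weakly to $\pi$. Then*
$$\liminf_{\tau\to0}\frac{\mathcal J_\tau^{\rm Sym}}{\frac12\log(1/\tau)}\ \ge\ -n+\pi(z\ne w).$$

**Corollary 4.4 (Threshold for marginal matching).** *Let Assumption 2.1 hold with $\tau=t$.*

*(i) If $n\le k$, suboptimality $o(\log(1/\tau))$ forces $\mathbb E|f(X)-g(Y)|\to0$.*

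*(ii) If $n\ge k+1$, every $c\in(-1,1)$ is the level of a limit law reached with bounded excess. If $n\ge k+2$, the excess can tend to $0$.*

> **Takeaway 2 (Multimodal geometry).** The symmetric loss forces the gap to have constant length. Without a spare dimension, that length is zero. With a few spare dimensions, every parallel arrangement is asymptotically optimal.

## 5 Related Work

**Population energies.** Wang and Isola (2020) show that aligned, uniform encoders are optimal when they exist. Cai et al. (2026) derive the frozen-potential energies that motivated this paper. Calder et al. (2026) obtain continuum limits of t-SNE and symmetric SNE at smooth maps, the latter being a Dirichlet energy plus a penalty on the embedded density. Theorem 3.2 is a variational limit, which differs from the pointwise limit when $n>k$. Its form recalls the relaxed membrane energies of Pipkin (1986) and Le Dret and Raoult (1995).

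**Identifiability.** Zimmermann et al. (2021) prove orthogonal recovery for uniform spherical latents with von Mises–Fisher noise. Closest to Theorem 3.1, Chen et al. (2026) argue for local isometry from a leading-order localized surrogate of InfoNCE for differentiable encoders. We treat the loss itself and derive the regularity of the limit. Gui et al. (2025) show adaptation to intrinsic dimension when aligned, maximally informative representations exist.

**The modality gap.** Zhang et al. (2023) observe a nearly constant, orthogonal gap. Yaras et al. (2024) assume this structure in a dynamical analysis, and Chowers et al. (2026) derive it under conditions on initialization and on the softmax matrices. Yi et al. (2025) obtain a gap under subspace constraints. Bangachev et al. (2025) prove separation for finite configurations under a margin condition. Theorem 4.1 assumes of the encoders only that they do no worse than chance.

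## 6 Conclusion

At low temperature and in enough dimensions, InfoNCE learns the metric of its augmentations. Its limiting energy changes form when the embedding dimension exceeds the data dimension, and the same threshold decides whether a modality gap is possible.

The results concern the objective and are asymptotic. Apart from Theorems 4.1 and 4.3, they assume diffusion noise. They leave open which isometric immersion exact minimizers select, and which parallel law exact minimization or training selects.

## A Lemmas

Write $\ell=\sqrt t\log(1/t)$, $G_f=df^\top df$, and $\|\cdot\|$ for the $L^2(m)$ norm. A quantity is $O(t^\infty)$ if it is $O(t^j)$ for every $j$.

**Lemma A.1 (Heat kernel).** *For $d=d(x,y)$ at most half the injectivity radius,*
$$h_t(x,y)=\frac{e^{-d^2/2t}}{(2\pi t)^{k/2}\sqrt{p(x)p(y)}}\big(1+O(t+d^2)\big).\tag{2}$$
*Everywhere, $h_t\le Ct^{-k-1}e^{-d^2/Ct}$ for $t\le1$. Hence $h_t=O(t^\infty)$ for $d\ge\ell$, and*
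$$I_t=-\tfrac k2\log(2\pi et)-\int\log p\,dm+o(1).$$

*Proof.* The function $\sqrt{p(x)p(y)}\,h_t$ is the heat kernel of half the Laplacian plus a smooth potential. Its leading heat coefficient is $1+O(d^2)$. The two estimates are therefore Theorems 1.1 and 3.5 of Ludewig (2019). Integrating $\log h_t$ gives the formula for $I_t$. ∎

**Lemma A.2 (Alignment).** *Let $A_t(u)=\mathbb E_{r_t}|u(X)-u(Y)|^2/2t$. Then $A_t(u)\uparrow\frac12\int|du|^2dm$ as $t\downarrow0$. If $u_t\to u$ in $L^2$, then $\liminf A_t(u_t)\ge\frac12\int|du|^2dm$. Sequences with $t\to0$ and $\|u_t\|+A_t(u_t)$ bounded are precompact.*

*Proof.* In an eigenbasis of $-L$,
$$A_t(u)=t^{-1}\langle u,(1-P_t)u\rangle=\sum_jt^{-1}(1-e^{-t\lambda_j})|\hat u_j|^2.$$
The multiplier increases to $\lambda_j$ and is at least $\frac12\min(\lambda_j,1/t)$. The claims follow from monotone convergence, Fatou's lemma and the resulting tail bound. ∎

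**Lemma A.3 (Entropy).** *Let*
$$S_\tau(q)=\int\log\Big(\int\kappa_\tau(z,w)\,q(dw)\Big)q(dz)-\tfrac n2\log(2\pi\tau).$$
*For small $\tau$ we have $-C\le S_\tau(q)\le-H(q)+o(1)$, uniformly in $q$. If $q_\tau\to q$ weakly, then $\liminf S_\tau(q_\tau)\ge-H(q)$.*

*Proof.* The function $V(\beta)=\int e^{\beta(\langle z,w\rangle-1)}\mu(dw)$ is bounded for $\beta\ge0$ and asymptotic to $(2\pi/\beta)^{n/2}$. The upper bound is thus Gibbs' inequality.

The kernel $K=\kappa_{\tau/2}/V(2/\tau)$ is symmetric and Markov. Its composition with itself is
$$K^2(z,w)=V(2|z+w|/\tau)\,V(2/\tau)^{-2}\,e^{2(|z+w|-2)/\tau}.$$
With $\varrho=|z-w|$ we have $|z+w|\le2-\varrho^2/4-\varrho^4/64$. Treating $\varrho\le\tau^{1/5}$ and $\varrho>\tau^{1/5}$ separately gives $K^2\le(1+o(1))(2\pi\tau)^{-n/2}\kappa_\tau$ uniformly. By Jensen's inequality,
$$S_\tau(q)+o(1)\ge\int\log(K^2q)\,dq\ge\int Kq\log Kq\,d\mu\ge-\log\mu(\mathcal Z).$$
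Finally $Kq_\tau\to q$ weakly, and $-H$ is weakly lower semicontinuous. ∎

**Lemma A.4 (Finite batches).** *For $\tau\le1$, the unimodal loss $\mathcal L_N$ with $N$ independent negatives satisfies $|\mathcal L_N(f)-\log N-\mathcal J_\tau(f)|\le C\tau^{-n/2-1}/N$, uniformly in $f$.*

*Proof.* Let $\gamma=\mathbb E_{Y'}\kappa_\tau(f(X),f(Y'))$. A partition of $\mathcal Z$ into cells of diameter at most $\sqrt\tau$ gives $\mathbb E\gamma^{-1}\le C\tau^{-n/2}$. The difference to be bounded is $\mathbb E\log(R+\kappa_\tau(f(X),f(Y))/N\gamma)$, where $R$ is the average of the negative terms divided by $\gamma$. Given $X$, this $R$ has mean $1$ and variance at most $1/N\gamma$, and $R\ge e^{-2/\tau}$. Now use $\log x\le x-1$ and $\log R\ge R-1-8(R-1)^2/\tau$. ∎

The next lemma is a simple form of Nash–Kuiper corrugation.

**Lemma A.5 (Wrinkling).** *Let $n>k$, let $f:M\to\mathcal Z$ be smooth, and let $G>G_f$ be a smooth symmetric tensor. For each $\delta>0$ there is a smooth $\tilde f:M\to\mathcal Z$ with $|\tilde f-f|<\delta$, $G_{\tilde f}<G$ and $\int\operatorname{tr}(G-G_{\tilde f})\,dm<\delta$.*

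*Proof.* Put $D=G-G_f$ and fix $x_0$. Since $n>k$, some unit vector $e$ is orthogonal to $f(x_0)$ and to the range of $df(x_0)$. Choose a smooth function $\xi$ whose gradient at $x_0$ is a top eigenvector of $D$ of squared length $\lambda_{\max}(D)/2$.

For a cutoff $0\le\chi\le1$ supported in a ball $U$ about $x_0$, normalize $f+\omega^{-1}\chi\sin(\omega\xi)e$ to unit length. This adds $\chi^2\cos^2(\omega\xi)\,d\xi\otimes d\xi$ to $G_f$. The error is $O(1/\omega)$ plus a term that vanishes uniformly as $U$ shrinks. For small $U$, suitable $\chi$ and large $\omega$, the defect $D$ stays positive and $\int_U\operatorname{tr}D\,dm$ drops by a fraction at least $1/(5k)$.

By Vitali's theorem, finitely many disjoint such balls carry half of $\int\operatorname{tr}D\,dm$. So an arbitrarily small uniform change of $f$ multiplies this integral by at most $1-1/(10k)$. Iterate. ∎

**Lemma A.6 (Chains).** *Let $(z_i,w_i)$ be finitely many pairs of unit vectors in $\mathbb R^{j+1}$, $j\ge1$, with $\langle z_i,w_{i'}\rangle\le c=\langle z_i,w_i\rangle$. For each $\eta>0$ they all occur in a finite sequence $(z^l,w^l)$ with $|z^l|\le1$, $|w^l|\le1+\eta$ and*
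$$\langle z^l,w^{l'}\rangle\le c,\qquad\text{with equality if }|l-l'|\le1.$$

*Proof.* If $c=0$, insert $(0,0)$ between consecutive pairs. Otherwise we choose a finite set $\mathcal A\supset\{z_i\}$ in the unit ball and put $\mathcal B=\{w:\langle z,w\rangle\le c\text{ for all }z\in\mathcal A\}$. We first find a connected set $\Sigma\subset\partial\mathcal B$ that contains all $w_i$ and lies in the ball of radius $1+\eta$.

If $c>0$, let $\mathcal A$ consist of the $z_i$ and a fine net of the sphere of radius $c$. Then $\mathcal B$ is a convex body in the required ball, and we take $\Sigma=\partial\mathcal B$.

If $c<0$, let $\mathcal A=\{z_i\}$. For $0\le\theta<1$ the point $\theta w_i$ is outside $\mathcal B$, so its projection $y$ onto $\mathcal B$ lies on $\partial\mathcal B$. Since $\langle\theta w_i-y,w_i-y\rangle\le0$, the point $y$ lies in the ball with diameter $[\theta w_i,w_i]$, so $|y|\le1$. These paths end at the $w_i$ and meet at $\theta=0$. Let $\Sigma$ be their union.

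The relatively closed sets $\{w\in\Sigma:\langle z,w\rangle=c\}$, $z\in\mathcal A$, cover $\Sigma$. Hence the nonempty ones have a connected intersection graph. Take the $w_i$ and one point from each nonempty pairwise intersection, and join $z$ to $w$ when $\langle z,w\rangle=c$. The edges of a walk through all edges $(z_i,w_i)$ form the sequence. ∎

## B Proofs of Unimodal Formal Statements

### B.1 Proof of Theorem 3.1

> **Proof intuition.** We expand the loss around $F$. The softmax law of $F$ has a drift error of order $\sqrt t$, but this error is antisymmetric, so it cancels against symmetric distances. Convexity then controls distances up to an offset depending on the anchor. A rank argument removes that offset.

For bounded measurable $u:M\to\mathbb R^{n+1}$, put $c_u(x,y)=|u(x)-u(y)|^2/2t$ and
$$\mathsf J(u)=\mathbb E_{r_t}c_u+\int\log\Big(\int e^{-c_u(x,y)}m(dy)\Big)m(dx).$$
For the $u$ of the theorem, $\mathsf J(u)=\mathcal J_\tau(f)\le\mathsf J(F)+\varepsilon$. Write $\Delta=c_u-c_F$ and $v=d/\sqrt t$. No constant below depends on $u$.

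**Step 1: The reference law.** Since $F$ is a smooth isometric embedding, $c_F=d^2/2t+O(d^4/t)$ and $c_F\ge d^2/Ct$. Integration in normal coordinates gives
$$Z(x):=\int_{d\le\ell}e^{-c_F}m(dy)=(2\pi t)^{k/2}p(x)(1+O(t)).$$
Let $\nu=Z(x)^{-1}e^{-c_F}1_{d\le\ell}\,m\otimes m$, whose first marginal is $m$, and let $\bar\nu$ be its symmetrization. We have
$$\tfrac12\big(p(x)^{-1}+p(y)^{-1}\big)=(p(x)p(y))^{-1/2}(1+O(d^2)).$$
So (2) yields
$$dr_t/d\bar\nu=1+O\big(t(1+v^4)\big)\quad\text{on }\{d\le\ell\}.\tag{3}$$

**Step 2: Expansion.** Put $\alpha(x)=-\log\mathbb E_\nu[e^{-\Delta}\mid X=x]$ and $D(x,y)=\Delta(x,y)-\alpha(x)$. Let $\psi(s)=e^{-s}-1+s$, so that $\psi(s)\ge\frac13\min(s^2,|s|)$. Since $\mathbb E_\nu e^{-D}=1$, we have $\mathbb E_\nu D=\mathbb E_\nu\psi(D)$.

Restricting the inner integral to $d\le\ell$ decreases $\mathsf J(u)$ and changes $\mathsf J(F)$ by $O(t^\infty)$. Therefore
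$$\mathsf J(u)-\mathsf J(F)+O(t^\infty)\ge\mathbb E_{r_t}\Delta-\mathbb E\alpha(X)=\mathbb E_{r_t}\Delta-\mathbb E_\nu\Delta+\mathbb E_\nu\psi(D).$$
On $\{d>\ell\}$ use $\Delta\ge|\Delta|-2c_F$. On $\{d\le\ell\}$ use (3) and the symmetry of $\Delta$. This gives
$$\mathsf J(u)-\mathsf J(F)+O(t^\infty)\ge\mathbb E_{r_t}[|\Delta|;d>\ell]+\mathbb E_\nu\psi(D)-Ct\,\mathbb E_\nu[(1+v^4)|\Delta|].\tag{4}$$

**Step 3: Removing the offset.** We claim that
$$\mathbb E|\alpha(X)|\le C\,\mathbb E_\nu|D|.\tag{5}$$
The kernel $D$ is a sum of a function of $x$, a function of $y$, and two inner products in $\mathbb R^{n+1}$. For any $2n+5$ points, the matrix $D_{ij}=D(x_i,x_j)$ is therefore singular. Its diagonal entries are $-\alpha(x_i)$.

A singular matrix is not strictly diagonally dominant, so $|\alpha(x_i)|\le\sum_{j\ne i}|D_{ij}|$ for some $i$. Also $\alpha(x_1)-\alpha(x_i)=D_{i1}-D_{1i}$. Hence
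$$|\alpha(x_1)|\le2\sum_{i\ne j}|D_{ij}|.$$
Draw $x_0\sim m$, and draw the $x_i$ independently from $m$ conditioned on the ball $B(x_0,\sqrt t)$. The law of $x_1$ is at least $m/C$. For $i\ne j$, the density of $(x_i,x_j)$ is at most $Ct^{-k/2}1_{d\le2\sqrt t}$, so its law is at most $C\nu$. Averaging proves (5).

**Step 4: Stability.** The conditional fourth moment of $v$ under $\nu$ is bounded. By (5), the last term of (4) is thus at most $\mathbb E_\nu[w|D|]$ in size, where $w=Ct(1+v^4)$. For small $t$ we have $w\le1/6$ on $\{d\le\ell\}$, and then $w|D|\le\frac12\psi(D)+\frac32w^2$. Consequently
$$\mathsf J(u)-\mathsf J(F)+Ct^2\ge\mathbb E_{r_t}[|\Delta|;d>\ell]+\tfrac12\mathbb E_\nu\psi(D).\tag{6}$$
The right side is nonnegative, which proves the converse statement. Moreover, (6) gives $\mathbb E_\nu|D|\le C(t+\sqrt\varepsilon)$. Together with (3) and (5), it gives $\mathbb E_{r_t}|\Delta|\le C(t+\sqrt\varepsilon)$. Since $\mathbb E_{r_t}|c_F-d^2/2t|=O(t)$, inequality (1) follows.

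**Step 5: Second derivatives.** Now let $\varepsilon=O(t^2)$ and write $u_t$ for $u$. Then $\mathbb E_{r_t}|\Delta|=O(t)$, so $A_t(u_t)$ is bounded. As $u_t$ has mean zero, the spectral gap of $L$ bounds $\|u_t\|$. In particular $\iint|\Delta|\,dm\,dm=O(1/t)$.

By Lemma A.1, $h_{t/2}\le Ch_t+O(t^\infty)$, so also $\mathbb E_{r_{t/2}}|\Delta|=O(t)$. The semigroup property gives, for every $u$,
$$t^{-1}\|(1-P_{t/2})u\|^2=2\,\mathbb E_{r_{t/2}}c_u-\mathbb E_{r_t}c_u.$$
This is $O(t)$ for the smooth map $F$, hence also for $u_t$. It follows that
$$\|(1-P_t)u_t\|\le2\|(1-P_{t/2})u_t\|\le Ct.\tag{7}$$
By Lemma A.2, a subsequence converges to some $u_0$. Fatou's lemma in the eigenbasis and (7) give $\|Lu_0\|\le C$, so $u_0\in H^2$. Furthermore,
$$A_t(u_t-u_0)\le\|u_t-u_0\|\,(C+\|Lu_0\|)\to0.$$

**Step 6: The limit metric.** For smooth $\varphi:M\to\mathbb R^{n+1}$,
$$|\sqrt{c_\varphi}-\sqrt{c_F}|\le\sqrt{c_{\varphi-u_0}}+\sqrt{c_{u_0-u_t}}+\sqrt{|\Delta|}.$$
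Take $L^2(r_t)$ norms and let $t\to0$. With $\xi$ a standard Gaussian tangent vector, Lemmas A.1 and A.2 give
$$\int\mathbb E_\xi(|d\varphi\,\xi|-|\xi|)^2\,dm\le\int|d\varphi-du_0|^2\,dm.$$
Letting $\varphi\to u_0$ in $H^1$ shows that $du_0$ preserves lengths almost everywhere. ∎

### B.2 Proof of Theorem 3.2

> **Proof intuition.** For $n>k$, the lower bound tests the log-partition term against a slower diffusion. For the upper bound, wrinkles restore compressed lengths, and a random perturbation keeps different sheets apart.

We have
$$\mathcal J_\tau(f)=A_\tau(f)+S_\tau(f_\#m)+\tfrac n2\log(2\pi\tau).\tag{8}$$

**Part (i).** Compactness and the lower bound follow from Lemmas A.2 and A.3, and constant families attain the limit. For finiteness, triangulate $M$ and map it continuously to $\mathbb R^n$, affinely with rank $n$ on each top simplex. Generic vertex values achieve this. Composing with a chart of $\mathcal Z$ gives a Lipschitz map whose pushforward has bounded density.

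**Part (ii), Step 1: A slower diffusion.** Let $f_\tau$ have bounded excess. By (8) and Lemmas A.1 and A.3, $A_\tau(f_\tau)=O(\log(1/\tau))$.

Fix a smooth symmetric tensor $0<B<\mathrm{Id}$. A superscript $B$ refers to the generator $\frac1{2p}\operatorname{div}(pB\nabla)$. This is an instance of Assumption 2.1 with metric $B^{-1}$ and density $p\sqrt{\det B}$. Hence
$$I^B_\tau=I_\tau-\tfrac12\int\log\det B\,dm+o(1).$$
Jensen's inequality gives $\log\int e^{-c}\,dm\ge-\int(c+\log h^B_\tau)h^B_\tau\,dm$ for each anchor and bounded $c$. Therefore
$$\mathcal J_\tau(f_\tau)+I_\tau\ge A_\tau(f_\tau)-A^B_\tau(f_\tau)+\tfrac12\int\log\det B\,dm-o(1).\tag{9}$$

**Step 2: Splitting the diffusion.** The kernel of the symmetric Markov operator $Q=P^B_{\tau/2}P^{\mathrm{Id}-B}_\tau P^B_{\tau/2}$ is at most $(1+\tau^{1/3})h_\tau+O(\tau^\infty)$.

To see this, discard paths with a step longer than $\ell$, which contribute $O(\tau^\infty)$. Use normal coordinates at the starting point $x$. By (2), the three remaining transition densities are Gaussian up to factors $1+O(\ell^3/\tau)$. Their covariances are $\tau B(x)/2$, $\tau(\mathrm{Id}-B(x))$ and $\tau B(x)/2$, which sum to $\tau\,\mathrm{Id}$. Apply (2) once more, noting that $\ell^3/\tau=o(\tau^{1/3})$.

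Since $f_\tau$ is bounded and $\tau^{1/3}A_\tau(f_\tau)\to0$, we obtain
$$A_\tau(f_\tau)-A_\tau^B(f_\tau)+o(1)\ge\tau^{-1}\langle f_\tau,(P^B_\tau-Q)f_\tau\rangle=A^{\mathrm{Id}-B}_\tau(P^B_{\tau/2}f_\tau).\tag{10}$$

**Step 3: Compactness and the lower bound.** With $B=\mathrm{Id}/2$, inequalities (9) and (10) and Lemma A.2 make $P_{\tau/4}f_\tau$ precompact. So is $f_\tau$, because $\|f_\tau-P_{\tau/4}f_\tau\|^2\le\tau A_\tau(f_\tau)\to0$.

If $f_\tau\to f$, then $P^B_{\tau/2}f_\tau\to f$ for every $B$. Thus $f\in H^1$ and
$$\liminf\,(\mathcal J_\tau(f_\tau)+I_\tau)\ge\frac12\int\big[\operatorname{tr}((\mathrm{Id}-B)G_f)+\log\det B\big]dm.$$
The integrand is maximized over $0<B\le\mathrm{Id}$ at $B=\max(G_f,\mathrm{Id})^{-1}$, where the maximum acts on eigenvalues. The right side then equals $\mathcal M(f)$. Truncating these eigenvalues to $[\delta,1-\delta]$, smoothing, and using dominated convergence proves the lower bound.

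**Step 4: Separating sheets.** Smooth maps are dense in $H^1(M;\mathbb S^n)$ for $n\ge3$ (Bethuel and Zheng, 1988). For $n=2$ we have $k=1$, and density follows by mollification. Since $\mathcal M$ is continuous in $H^1$, it suffices to prove the upper bound for smooth $f$.

Choose a smooth $G>G_f$ uniformly close to $\max(G_f,\mathrm{Id})$, and a small $\eta>0$. Take $\tilde f$ from Lemma A.5, with $\delta\le\eta$ to be chosen. We perturb it randomly, as in the projection arguments of Hunt and Kaloshin (1997).

Fix a smooth embedding $\iota$ of $M$ into the unit sphere of some $\mathbb R^N$, with $\langle\iota(x),\iota(y)\rangle\ge1/2$. Let $\Omega$ be uniform in the Frobenius unit ball of $\mathbb R^{(n+1)\times N}$. Let $f_\Omega$ be the normalization of $\tilde f+\eta\Omega\iota$.

For $x\ne y$, write $\iota(y)=\cos\theta\,\iota(x)+\sin\theta\,e$, with $e$ a unit vector orthogonal to $\iota(x)$ and $\sin\theta\ge d/C$. The pair $(\Omega\iota(x),\Omega e)$ has a bounded density on a bounded set. Given $\Omega\iota(x)$, the event $|f_\Omega(x)-f_\Omega(y)|\le\varrho$ confines $\Omega e$ to within $C\varrho/(\eta d)$ of a line. Its probability is therefore at most $C_\eta(\varrho/d)^n$. Hence
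$$\mathbb E_\Omega\,\kappa_\tau(f_\Omega(x),f_\Omega(y))\le C_\eta\min\{1,(\sqrt\tau/d)^n\},$$
where $C_\eta$ does not depend on $\tilde f$.

**Step 5: The upper bound.** Since $n>k$, the function $\min(1,|\xi|^{-n})$ is integrable on $\mathbb R^k$. So
$$Z_\tau(x)=\frac{1}{(2\pi\tau)^{k/2}p(x)}\,\mathbb E_\Omega\int\kappa_\tau(f_\Omega(x),f_\Omega(y))\,m(dy)$$
is at most a constant $C'_\eta\ge3$ independent of $\tilde f$. By dominated convergence it tends to $\mathbb E_\Omega\det(G_{f_\Omega}(x))^{-1/2}$.

Because $G_{\tilde f}<G$, we have $G_{f_\Omega}=G_{\tilde f}+O(\eta)$ uniformly in $\tilde f$. Choose $\delta$ so that $|G_{\tilde f}-G|\le\eta$ outside a set of measure $\eta/\log C'_\eta$. Jensen's inequality, the reverse Fatou lemma and Lemmas A.1 and A.2 now give
$$\limsup_{\tau\to0}\mathbb E_\Omega[\mathcal J_\tau(f_\Omega)+I_\tau]\le\frac12\int(\operatorname{tr}G-k-\log\det G)\,dm+O(\eta).$$
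For each $\tau$ some $\Omega$ does at least as well as the average, and $|f_\Omega-f|=O(\eta)$. Let $\eta\to0$ and then $G\to\max(G_f,\mathrm{Id})$. The right side tends to $\mathcal M(f)$, and a diagonal argument finishes the proof. ∎

Corollary 3.3 follows because $\mathcal M$ vanishes exactly on $1$-Lipschitz maps, whose images are $\mu$-null when $n>k$.

## C Proofs of Multimodal Formal Statements

Write $Z=f(X)$ and $W=g(Y)$, with laws $q_1,q_2$. We regard $a,b$ as functions on $\mathcal Z$, so that $a(z)=\log\int e^{\langle z,w\rangle/\tau}q_2(dw)$. Partition $\mathcal Z$ into at most $(5/\tau)^{n+1}$ cells of diameter at most $\tau$, and let $[w]$ be the cell of $w$. For all $z,w$,
$$a(z)\ge\langle z,w\rangle/\tau-1+\log q_2([w]),\tag{11}$$
and symmetrically for $b$.

### C.1 Proof of Theorem 4.1

> **Proof intuition.** Each positive score is close to both log-partition values. These therefore agree across pairs, and connectivity makes them constant.

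**Step 1: The inequality.** By (11), $\mathbb E(s-a)_+\le1+(n+1)\log(5/\tau)$ on positive pairs. Under the product law, $\mathbb Ee^{s-a}=1$. The Donsker–Varadhan inequality thus also gives $\mathbb E(s-a)_+\le I+\log2$ on positive pairs. The same bounds hold for $b$. As $\mathcal J_\tau^{\rm Sym}\le0$,
$$\mathbb E|a-s|+\mathbb E|b-s|\le4\mathsf H.\tag{12}$$
Hence $\mathbb E|a-b|\le4\mathsf H$, and $\mathbb E|a-c_0|\le4\mathsf H/\Phi$ for some $c_0$. It follows that
$$\mathbb E|s(X,Y)-c_0|\le4\mathsf H+4\mathsf H/\Phi,\qquad\mathbb E(s(X,Y')-c_0)_+\le1+4\mathsf H/\Phi.$$
Add these and put $c=\tau c_0$. Both integrands in the theorem are continuous, so any weak limit is parallel when the bound tends to $0$.

**Step 2: Conductance of diffusion.** We show $\Phi\ge\sqrt t/C$ by a standard mollification. Normalizing a smooth bump function of $d^2/t$ gives a kernel $\chi\ge0$ with $\int\chi(x,y)\,m(dy)=1$. By (2), $\chi+\sqrt t\,|\nabla_x\chi|\le Ch_t$.

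For bounded $a,b$ on $M$, put $\epsilon=\mathbb E|a(X)-b(Y)|$ and $\tilde b(x)=\int\chi(x,y)b(y)\,m(dy)$. Then $\int|\tilde b-a|\,dm\le C\epsilon$. Moreover,
$$\nabla\tilde b(x)=\int\nabla_x\chi(x,y)\,(b(y)-a(x))\,m(dy)$$
has $L^1$ norm at most $C\epsilon/\sqrt t$. The $L^1$ Poincaré inequality on $M$ places $\tilde b$, hence $a$ and $b$, within $C\epsilon/\sqrt t$ of a constant. ∎

### C.2 Proof of Theorem 4.2

> **Proof intuition.** Two encoders can move across the sphere at no cost by jumping alternately. A small shared block of coordinates carries all the information.

**Step 1: Piecewise constant encoders.** Finitely supported laws on $\operatorname{supp}\pi$ are parallel and approximate $\pi$. So assume $\pi=\sum_i\theta_i\delta_{(z_i,w_i)}$. Take the chain of Lemma A.6 and divide each $w^l$ by $1+\eta$.

Pad the $z^l$ to unit length in one new coordinate and the $w^l$ in another, as in Neyshabur and Srebro (2015). The chain relations now hold with $c'=c/(1+\eta)$, and the original pairs have moved by $O(\sqrt\eta)$.

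The distance from a fixed point of $M$ has a nonatomic law. We can therefore divide $M$ into consecutive annuli $M_l$ of positive width with any prescribed positive masses. Give one occurrence of each $(z_i,w_i)$ mass at least $(1-\eta)\theta_i$. Set $(f_0,g_0)=(z^l,w^l)$ on $M_l$. Then $\langle f_0(x),g_0(y)\rangle\le c'$ everywhere, with equality whenever $d(x,y)$ is below the smallest width.

**Step 2: Adding information.** Fix $\delta\in(0,1)$. By Corollary 3.3 and Remark 2.2, there are $u_\tau:M\to\mathbb S^{k+1}$ with vanishing excess for the data $r_\tau$ at temperature $\tau/\delta^2$. Put
$$f_\tau=(\sqrt{1-\delta^2}f_0,\ \delta u_\tau),\qquad g_\tau=(\sqrt{1-\delta^2}g_0,\ \delta u_\tau).$$
These maps use $j+k+5\le n+1$ coordinates. The first block adds at most $(1-\delta^2)c'/\tau$ to every score. On positive pairs it adds exactly this amount with probability $1-O(\tau^\infty)$. Hence
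$$\mathcal J^{\rm Sym}_\tau(f_\tau,g_\tau)\le\mathcal J_{\tau/\delta^2}(u_\tau)+o(1)=-I_\tau+o(1).$$
Also $X$ and $Y$ lie in the same annulus with probability tending to $1$. Letting $\eta,\delta\to0$ slowly completes the proof. ∎

### C.3 Proof of Theorem 4.3

> **Proof intuition.** The loss is bounded below by minus the entropy of $Z+W$ at resolution $\sqrt\tau$. Increments of this sum are nearly orthogonal to both $Z$ and $W$. That is one constraint if $Z=W$, and two if there is a gap. Using the sum follows Minty's parametrization of monotone sets.

Put $\lambda=\log(1/\tau)$. The claimed bound is nonpositive, so we may assume $\mathcal J^{\rm Sym}_\tau\le0$. Then (12) holds with $\mathsf H=O(\lambda)$, since its proof did not use conductance.

**Step 1: An entropy bound.** Let $T$ be the grid cube of side $\sqrt\tau$ containing $Z+W$, and let $\mathrm{Ent}(T)$ be its Shannon entropy. Let $(\tilde Z,\tilde W)$ be a conditionally independent copy of $(Z,W)$ given $T$. Restricting the expectation in $a$ to this cube and using Jensen's inequality gives
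$$\mathbb E[a-s]\ge-\mathrm{Ent}(T)+\frac{\mathbb E\langle Z,\tilde W-W\rangle}{\tau}=-\mathrm{Ent}(T)-\frac{\mathbb E\langle Z-\tilde Z,W-\tilde W\rangle}{2\tau}.$$
Since $\langle\xi,\xi'\rangle\le|\xi+\xi'|^2/4$, the last fraction is at most $(n+1)/8$. The same holds for $b$, so
$$\mathcal J_\tau^{\rm Sym}\ge-\mathrm{Ent}(T)-(n+1)/8.\tag{13}$$

**Step 2: Typical pairs.** Let $\Lambda$ consist of the pairs $(z,w)$ for which all of
$$a(z)-\langle z,w\rangle/\tau,\qquad b(w)-\langle z,w\rangle/\tau,\qquad-\log q_1([z]),\qquad-\log q_2([w])$$
are at most $\lambda^2$. By (12), the cell count and Markov's inequality, $\mathbb P(\Lambda)\to1$.

Put $\epsilon=3\tau\lambda^2$. For $(z,w),(z',w')\in\Lambda$, inequality (11) gives $\langle z,w'-w\rangle\le\epsilon$ and $\langle w,z'-z\rangle\le\epsilon$. Write $\zeta=z+w$ and $\xi=\zeta'-\zeta$. Since $z,w,z',w'$ are unit vectors, both $\langle z,\xi\rangle$ and $\langle w,\xi\rangle$ are at most $\epsilon$. Exchanging the two pairs shows that their sum is at least $-2\epsilon-|\xi|^2$. Thus
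$$|\langle z,\xi\rangle|,\ |\langle w,\xi\rangle|\le4|\xi|^2\quad\text{whenever }|\xi|\ge\sqrt\epsilon.\tag{14}$$

**Step 3: Counting.** Consider a subset of $\Lambda$ whose sums $\zeta$ are $\sqrt\epsilon$-separated. Split it into $O(1)$ classes in which $z$ and $\zeta$ vary by at most $1/20$. If $z_0$ comes from a member of a class, (14) gives $|\langle z_0,\xi\rangle|\le|\xi|/4$ within that class. Projection onto $z_0^\perp$ therefore keeps the sums $\sqrt\epsilon/2$-separated. So the subset has $O(\epsilon^{-n/2})$ elements.

Now fix $\delta\in(0,1)$ and suppose the subset lies in $\Lambda_\delta=\Lambda\cap\{|z-w|>\delta\}$. Only $O(1)$ elements have $|\zeta|\le\sqrt\epsilon$. The others lie in $O(\lambda)$ shells $\varrho\le|\zeta|<2\varrho$, with $\varrho\le2$.

Split each shell into $O_\delta(1)$ classes in which $\zeta$ varies by at most $\delta\varrho/200$ and the orthonormal vectors
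$$e_1=\zeta/|\zeta|,\qquad e_2=(z-w)/|z-w|$$
vary by at most $1/20$. Fix the vectors $e_1,e_2$ of one member of a class. By (14), every difference $\xi$ in that class has components at most $|\xi|/4$ along them. Projecting onto their orthogonal complement bounds the size of the subset by $O_\delta(\lambda\epsilon^{-(n-1)/2})$.

**Step 4: Conclusion.** A ball of radius $\sqrt\epsilon$ meets $O(\lambda^{n+1})$ grid cubes. So $T$ takes at most $\tau^{-n/2}\lambda^{O(1)}$ values on $\Lambda$, and at most $\tau^{-(n-1)/2}\lambda^{O(1)}$ on $\Lambda_\delta$. It takes $O(\tau^{-(n+1)/2})$ values overall. Conditioning on $\Lambda_\delta$, $\Lambda\setminus\Lambda_\delta$ and $\Lambda^c$ yields
$$\mathrm{Ent}(T)\le\tfrac\lambda2\big(n-\mathbb P(|Z-W|>\delta)\big)+o(\lambda).$$
Combine this with (13), apply the portmanteau theorem, and let $\delta\to0$. ∎

### C.4 Proof of Corollary 4.4

If $n\le k$, Theorem 3.2(i) supplies encoders with loss $-\frac n2\log(1/\tau)+O(1)$. By Theorem 4.3, every limit law of a sequence with suboptimality $o(\log(1/\tau))$ is then carried by the diagonal. This proves (i).

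For (ii), choose $\delta\in(0,1)$ with $c=2\delta^2-1$. We use the offset construction of Lee et al. (2024):
$$f=(\delta u_\tau,\ \sqrt{1-\delta^2}),\qquad g=(\delta u_\tau,\ -\sqrt{1-\delta^2}).$$
Its loss is $\mathcal J_{\tau/\delta^2}(u_\tau)$. By Theorem 3.2, Lemma A.1 and Remark 2.2, the excess is bounded for suitable maps $u_\tau$ into $\mathbb S^k$, and it tends to $0$ for suitable maps into $\mathbb S^{k+1}$. In both cases (8) gives $\mathbb E|u_\tau(X)-u_\tau(Y)|^2\to0$, so the limiting level is $c$. ∎
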